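\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\WW}{\boldsymbol{W}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\KK}{\boldsymbol{K}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
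\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\ds}{\,\mathrm{d}}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large\textbf{Nonsingular Normal Distributions Truncated to Bounded Rectangles Are Always Faithful}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated normal distributions describe data that have been selected by thresholds, and they also serve as graphical models for variables with restricted ranges. Levine, Richards, and Su determined when two complementary sub-vectors of a truncated normal vector are independent. In this paper, we treat arbitrary sub-vectors and conditional independence. For every nonsingular normal distribution truncated to a bounded rectangle, we prove that two sub-vectors are conditionally independent given a third if and only if the third separates them in the graph of the precision matrix. Thus, in contrast to the untruncated case, there are no exceptional parameter values at which the effects of different paths cancel. The reason is that the distribution of a single coordinate determines the number of vertices in its connected component. For truncation to an orthant, we prove the same criterion when at most four coordinates are integrated out, hence in all dimensions up to six, and we give a counterexample in dimension seven. In every dimension, and for every mean and precision matrix, the criterion holds for all orthants whose corner avoids finitely many explicit hyperplanes. As an application we show that, for bounded rectangles, finitely many mixed moments of two coordinates decide whether a path joins them.

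\smallskip
\noindent
{\em Running head}: Faithfulness of truncated normal distributions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Truncated normal distributions are standard models for selected samples \cite{Tallis} and for limited dependent variables \cite{Amemiya}, and they have been adopted as graphical models for non-negative data \cite{Lin,Yu}. In each of these settings, one would like to read from the parameters which variables are independent.

Let $\XX \sim N_p(\bmu,\bSigma)$, where $\bSigma=(\sigma_{ij})$ is positive definite, and let $\KK=(k_{ij})=\bSigma^{-1}$. A \textit{rectangle} is a product $T=T_1\times\cdots\times T_p$ of closed intervals with non-empty interiors. We write $\WW\sim N_p(\bmu,\bSigma,T)$ if $\WW$ has the conditional distribution of $\XX$ given $\XX\in T$, so that its density function is proportional to
\begin{equation}
\label{density}
\exp\left[-\tfrac12(\ww-\bmu)^\top\KK(\ww-\bmu)\right],\qquad \ww\in T.
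\end{equation}
The distribution is \textit{doubly truncated} if $T$ is bounded, and it is \textit{singly truncated} if $T$ is an orthant $\{\ww:\ww\ge\cc\}$, with $\cc\in\R^p$.

The \textit{graph} $\cG$ of the distribution has vertices $1,\ldots,p$, and distinct vertices $i$ and $j$ are adjacent when $k_{ij}\ne0$. Its connected components are the blocks of the finest block-diagonal decomposition of $\KK$ or, equivalently, of $\bSigma$. Throughout the paper,
\begin{equation}
\label{partition}
\{1,\ldots,p\}=A\cup B\cup C\cup D
\end{equation}
is a partition in which $A$ and $B$ are non-empty. We ask whether the sub-vectors $\WW_A$ and $\WW_B$ are conditionally independent given $\WW_C$, the coordinates in $D$ being integrated out. We say that $C$ \textit{separates} $A$ from $B$ if every path in $\cG$ from $A$ to $B$ meets $C$. Separation implies conditional independence because \eqref{density} factorizes; for the preservation of such relations under truncation, see \cite{Marchetti,Manjunath}. The distribution is \textit{faithful} if the converse holds for every partition \eqref{partition}; see Sadeghi \cite{Sadeghi} for the general theory.

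Levine, Richards, and Su \cite{Levine}, completing an assertion of Horrace \cite{Horrace}, proved the converse for singly truncated distributions with $C=D=\emptyset$: complementary sub-vectors are independent if and only if $\bSigma_{AB}=\bzero$. When $D$ is non-empty the problem changes in nature. The marginal densities then contain multivariate normal probabilities as factors, and the dependence transmitted along one path may be cancelled by the dependence transmitted along others.

For untruncated normal distributions such cancellation does occur, for instance whenever $\sigma_{ij}=0$ and $\cG$ is connected. Those distributions are known to be faithful for almost every $\KK$ with a given graph \cite{Lnenicka,Pena}, when $\cG$ is a tree \cite{Becker}, and when the off-diagonal entries of $\KK$ are non-positive \cite{Fallat}. The statistical difficulties caused by exceptional parameters are described, for directed graphs, by Uhler, \textit{et al.} \cite{Uhler}. We know of no earlier criterion for truncated normal distributions that covers arbitrary $\bSigma$ and $D$.

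We prove in Section \ref{sec:double} that every doubly truncated normal distribution is faithful. No condition is placed on $\bmu$, on the positive definite matrix $\bSigma$, or on the bounded rectangle $T$. The result follows from a property of the univariate marginals: the distribution of $W_i$ determines the number of vertices in the connected component of $i$. The tool for recovering that number is developed in Section \ref{sec:rectangle}, where we attach to each normal rectangle probability an integer that we call its depth.

In Section \ref{sec:single} we return to the singly truncated distributions of \cite{Levine}, for which the answer depends on the dimension. Conditional independence is equivalent to separation whenever $|D|\le4$, and this fails for $|D|=5$. Hence all of these distributions are faithful if $p\le6$, but not if $p=7$. We also prove that, for all $p$, $\bmu$, and $\bSigma$, the exceptional points $\cc$ lie in an explicit finite union of hyperplanes.

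In Section \ref{sec:testing} we apply the results on double truncation to the problem of testing whether a path joins two vertices when only those two coordinates are observed.

\section{Linear independence properties of normal rectangle probabilities}
\label{sec:rectangle}

Let $(Z_1,\ldots,Z_m)$ be a nonsingular normal vector with zero means, unit variances, and correlations $r_{jl}$. Let $\tau_1,\ldots,\tau_m$ be affine functions on $\R^k$, and let $\delta_1,\ldots,\delta_m\in(0,\infty]$. We call
\begin{equation}
\label{rectangle}
\Psi(\xx)=P\big(\tau_j(\xx)-\delta_j\le Z_j\le\tau_j(\xx),\ j=1,\ldots,m\big),\qquad\xx\in\R^k,
\end{equation}
a \textit{rectangle function of order $m$}, with upper limits $\tau_j$ and lower limits $\tau_j-\delta_j$. For $m=0$ we set $\Psi=1$. The function is \textit{two-sided} if all $\delta_j$ are finite, and \textit{one-sided} if all are infinite. These terms, like the order, refer to a given representation \eqref{rectangle}.

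Rectangle functions are positive and real-analytic. Their restrictions to affine subspaces are rectangle functions, and so are their products, as one sees by using independent normal vectors. We denote by $\cA_k$ the real vector space spanned by the rectangle functions on $\R^k$.

Let $\Phi$ be the standard normal distribution function. Differentiating \eqref{rectangle} with respect to the limits of integration, as in \cite{Tallis,Manjunath}, we obtain
\begin{equation}
\label{derivative}
\mathrm{d}\Psi=\sum_{j=1}^m\big[\Psi_j^+\ds\Phi(\tau_j)-\Psi_j^-\ds\Phi(\tau_j-\delta_j)\big],
\end{equation}
where the second term is absent if $\delta_j=\infty$. Here $\Psi_j^+$ and $\Psi_j^-$ are the conditional probabilities of the other $m-1$ constraints, given $Z_j=\tau_j(\xx)$ and given $Z_j=\tau_j(\xx)-\delta_j$, respectively. They are rectangle functions of order $m-1$, two-sided or one-sided if $\Psi$ is. The upper limits of $\Psi_j^+$ are
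\begin{equation}
\label{newlimits}
(1-r_{jl}^2)^{-1/2}(\tau_l-r_{jl}\tau_j),\qquad l\ne j,
\end{equation}
and those of $\Psi_j^-$ differ from these by constants. In both functions, the correlation with indices $l$ and $l'$ is a positive multiple of
\begin{equation}
\label{newcorr}
r_{ll'}-r_{jl}r_{jl'}.
\end{equation}

A \textit{letter} is a non-constant affine function on $\R^k$ whose first non-zero partial derivative is positive. Each non-constant affine function equals $\pm\ell$ for exactly one letter $\ell$, and $\mathrm{d}\Phi(-\ell)=-\mathrm{d}\Phi(\ell)$. If $\ell_1$ and $\ell_2$ are distinct letters then $\ell_1^2-\ell_2^2=(\ell_1-\ell_2)(\ell_1+\ell_2)$ is non-constant.

\begin{lemma}
\label{lem:independence}
Let $q_1,\ldots,q_n$ be real polynomials of degree at most two on $\R^k$, no two of which differ by a constant. If $F_1,\ldots,F_n\in\cA_k$ and $\sum_i e^{q_i}F_i=0$, then $F_1=\cdots=F_n=0$.
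\end{lemma}

The proof uses the iterated integrals of Chen \cite{Chen}. It adapts the argument of Deneufch\^atel, \textit{et al.} \cite[Theorem 1]{Deneufchatel} for their linear independence, and combines it with the classical argument of Liouville that $\Phi$ is not an elementary function.

\begin{proof}
Through each point of $\R^k$ there passes a line on which all the differences $q_i-q_j$, $i\neq j$, are non-constant. Hence it suffices to treat the case $k=1$, and we denote the variable by $s$.

Let $\cE$ be the ring of finite sums $\sum_q\rho_q e^q$, where each $\rho_q$ is a real rational function and $q$ ranges over the real polynomials of degree at most two with $q(0)=0$. The coefficients $\rho_q$ are unique, as is seen by comparing rates of growth as $s\to\infty$. For each letter $\ell$, let $u_\ell=(\Phi\circ\ell)'\in\cE$. We need two facts about $\cE$.

First, \textit{a non-zero ideal of $\cE$ that is closed under differentiation contains $1$.} Indeed, take a non-zero element of the ideal with the fewest terms, and divide it by one of its terms, which is a unit of $\cE$. The derivative of the result has fewer terms and therefore vanishes, so the result is a non-zero constant.

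Second, \textit{if $f\in\cE$ and $f'=\sum_\ell\gamma_\ell u_\ell$ with constant $\gamma_\ell$, then every $\gamma_\ell$ is zero.} Indeed, let $a>0$ be the slope of $\ell$. Comparing the terms that contain $e^{-\ell^2/2}$, we find a rational function $\rho$ with
$$
\rho'-a\ell\rho=(2\pi)^{-1/2}a\gamma_\ell.
$$
At a complex pole of $\rho$ the left-hand side would have a pole, so $\rho$ is a polynomial. If $\rho\ne0$ then the left-hand side has positive degree. Thus $\rho=0$ and $\gamma_\ell=0$.

For finite words $v$ in the letters, define $I_\emptyset=1$ and $I_{\ell v}(s)=\int_0^s u_\ell(t)I_v(t)\ds t$. By \eqref{derivative} and induction on the order, each member of $\cA_1$ is a finite linear combination of the $I_v$ with constant coefficients. The lemma will therefore follow once we show that the $I_v$ are linearly independent over $\cE$.

Fix a finite set of letters, and order its words first by length and then lexicographically. Suppose that there is a relation $\sum_{v\le\omega}f_vI_v=0$ with $f_v\in\cE$ and $f_\omega\ne0$, and take $\omega$ as small as possible. Setting $f_v=0$ for $v>\omega$ and differentiating, we obtain
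\begin{equation}
\label{relation}
\sum_{v\le\omega}\Big(f_v'+\sum_\ell u_\ell f_{\ell v}\Big)I_v=0,
\end{equation}
in which the coefficient of $I_\omega$ is $f_\omega'$. Thus the coefficients of $I_\omega$, in all relations among the words $v\le\omega$, form a non-zero ideal that is closed under differentiation. By the first fact, we may assume that $f_\omega=1$; in particular, $\omega$ is not empty.

The minimality of $\omega$ now forces all coefficients in \eqref{relation} to vanish. Consequently, $f_v$ is constant for every $v$ of the same length as $\omega$. Writing $\omega=\ell_0v_0$, we also have $f_{v_0}'=-\sum_\ell f_{\ell v_0}u_\ell$, where the $f_{\ell v_0}$ are constants and $f_{\ell_0v_0}=1$. This contradicts the second fact.
\end{proof}

By \eqref{derivative}, every $F\in\cA_k$ has a finite expansion
\begin{equation}
\label{Delta}
\mathrm{d}F=\sum_\ell(\Delta_\ell F)\ds\Phi(\ell),\qquad \Delta_\ell F\in\cA_k,
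\end{equation}
indexed by letters. Applying Lemma \ref{lem:independence} to each partial derivative, with the exponents $-\ell^2/2$, we see that the coefficients in \eqref{Delta} are unique. Hence each $\Delta_\ell$ is a well-defined linear operator on $\cA_k$, and it may be calculated from \eqref{derivative} using any representation of $F$.

For non-zero $F\in\cA_k$, we define the \textit{depth} of $F$ by
$$
\depth F=\max\{n\ge0:\ \Delta_{\ell_n}\cdots\Delta_{\ell_1}F\ne0\ \text{for some letters}\ \ell_1,\ldots,\ell_n\}.
$$
Unlike the order, the depth is a property of the function alone, and it is unchanged if $F$ is multiplied by a non-zero constant. It is zero if and only if $F$ is constant. By \eqref{derivative}, a non-zero linear combination of rectangle functions of order $m$ has depth at most $m$.

\section{The doubly truncated case}
\label{sec:double}

Conditional distributions will always be defined by fixing coordinates in \eqref{density}. Thus, for each $\ww_C\in T_C=\prod_{j\in C}T_j$, the conditional distribution of the other coordinates given $\WW_C=\ww_C$ is truncated normal, and its graph is $\cG-C$, obtained by deleting the vertices in $C$.

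\begin{theorem}
\label{thm:faithful}
Let $\WW\sim N_p(\bmu,\bSigma,T)$, and suppose that $T_j$ is bounded for every $j\in D$. Then the following are equivalent:
\begin{enumerate}
\setlength\itemsep{-0.1em}
\item[\rm(i)] $\WW_A$ and $\WW_B$ are conditionally independent given $\WW_C$.
\item[\rm(ii)] $\WW_A$ and $\WW_B$ are independent given $\WW_C=\ww_C$, for at least one $\ww_C\in T_C$.
\item[\rm(iii)] $C$ separates $A$ from $B$ in $\cG$.
\end{enumerate}
In particular, if $T$ is bounded then $N_p(\bmu,\bSigma,T)$ is faithful.
\end{theorem}

For $C=\emptyset$, the theorem says that $\WW_A$ and $\WW_B$ are independent only if $A$ and $B$ can be enlarged to complementary sets with respect to which $\bSigma$ is block-diagonal. In other words, all independence relations arise from the block-diagonal condition of \cite{Levine}. We shall deduce the theorem from the following result.

\begin{theorem}
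\label{thm:marginal}
Let $\WW\sim N_p(\bmu,\bSigma,T)$ and $\WW'\sim N_{p'}(\bmu',\bSigma',T')$, where the intervals $T_j$ and $T_j'$ are bounded for $j\ge2$. If $W_1$ and $W_1'$ have the same distribution then $\mu_1=\mu_1'$, $\sigma_{11}=\sigma_{11}'$, and the connected components of the vertex $1$ in the two graphs have the same number of vertices.
\end{theorem}

These marginal densities were calculated by Cartinhour \cite{Cartinhour}. Identifiability questions for the related unified skew-normal distributions, in which the unobserved coordinates are singly truncated, are discussed in \cite{Wang}.

Consider a rectangle function \eqref{rectangle} on $\R$, and let $a_j$ be the slope of $\tau_j$. We call the function \textit{connected} if there is no non-empty set $V\subseteq\{1,\ldots,m\}$ such that
\begin{equation}
\label{disconnected}
a_l=0\ \text{ for all } l\in V,\qquad r_{ll'}=0\ \text{ for all } l\in V,\ l'\notin V.
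\end{equation}
A connected function of positive order has at least one non-zero slope.

\begin{lemma}
\label{lem:connected}
Let $\Psi$ be a connected rectangle function on $\R$, and suppose that $a_j$ has the least absolute value among its non-zero slopes. Then $\Psi_j^+$ is connected.
\end{lemma}

\begin{proof}
Suppose that a non-empty set $V$, not containing $j$, satisfies \eqref{disconnected} for $\Psi_j^+$. By \eqref{newlimits}, $a_l=r_{jl}a_j$ for $l\in V$, so that $|a_l|<|a_j|$. The choice of $j$ gives $a_l=0$, and hence $r_{jl}=0$. It then follows from \eqref{newcorr} that $r_{ll'}=0$ for $l\in V$ and $l'\notin V\cup\{j\}$. Thus $V$ satisfies \eqref{disconnected} for $\Psi$, a contradiction.
\end{proof}

\begin{proposition}
\label{prop:depth}
Let $F=\sum_\alpha\gamma_\alpha\Psi_\alpha$ be a non-empty finite sum in which each $\gamma_\alpha$ is positive and each $\Psi_\alpha$ is a connected, two-sided rectangle function of order $m$ on $\R$. Then $\depth F=m$.
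\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=0$ being clear. Let $m\ge1$. Replacing $Z_j$ by $-Z_j$ in \eqref{rectangle} replaces $\tau_j$ by $\delta_j-\tau_j$ and preserves connectedness. We may therefore assume that all the upper limits $\tau_{\alpha j}$, of all the $\Psi_\alpha$, have non-negative slopes.

Let $a$ be the least positive slope that occurs. Among the upper limits with slope $a$, let $\ell$ be one with the largest intercept. No lower limit equals $\ell$, because the corresponding upper limit would have slope $a$ and a larger intercept. Moreover, no upper or lower limit equals $-\ell$, since no slope is negative. Hence \eqref{derivative} gives
$$
\Delta_\ell F=\sum_{(\alpha,j):\ \tau_{\alpha j}=\ell}\gamma_\alpha(\Psi_\alpha)_j^+.
$$
This sum is non-empty and has positive coefficients. Its terms are two-sided, of order $m-1$, and connected by Lemma \ref{lem:connected}. By induction it has depth $m-1$. Therefore $\depth F\ge m$, and the reverse inequality always holds.
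\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:marginal}]
Let $M$ be the connected component of the vertex $1$ in $\cG$. The coordinates of $\XX$ outside $M$ are independent of $\XX_M$, so the density function of $W_1$ is a positive multiple of
\begin{equation}
\label{marginal}
e^{q(s)}\,\Psi(s),\qquad s\in T_1,
\end{equation}
where $q(s)=-(s-\mu_1)^2/(2\sigma_{11})$ and
$$
\Psi(s)=P\big(X_j\in T_j\ \text{for all}\ j\in M\setminus\{1\}\ \big|\ X_1=s\big).
$$
Taking the $Z_j$ to be the standardized residuals from the regression on $X_1$, we see that $\Psi$ is a two-sided rectangle function of order $|M|-1$. The slope $a_l$ is a non-zero multiple of $\sigma_{1l}$, and $r_{ll'}$ is a positive multiple of $\sigma_{ll'}-\sigma_{1l}\sigma_{1l'}/\sigma_{11}$. A set $V$ satisfying \eqref{disconnected} would thus have $\sigma_{ll'}=0$ for all $l\in V$ and $l'\in M\setminus V$, contrary to the definition of $M$. Hence $\Psi$ is connected, and Proposition \ref{prop:depth} yields $\depth\Psi=|M|-1$.

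Let $\widetilde q$, $\widetilde\Psi$, and $\widetilde M$ be the corresponding objects for $\WW'$. For some $\kappa>0$ we have $e^q\Psi=\kappa e^{\widetilde q}\widetilde\Psi$ on an interval, and hence on $\R$ by analyticity. By Lemma \ref{lem:independence}, $q-\widetilde q$ is constant, which gives $\mu_1=\mu_1'$ and $\sigma_{11}=\sigma_{11}'$. Then $\Psi$ and $\widetilde\Psi$ are proportional, so they have equal depths, and $|M|=|\widetilde M|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:faithful}]
The conditional density given $\WW_C=\ww_C$ factorizes over the connected components of $\cG-C$, so (iii) implies (i). Clearly, (i) implies (ii).

Assume (ii). By passing to the conditional distribution, we may suppose that $C=\emptyset$. Restricting $\WW_A$ and $\WW_B$ to bounded rectangles preserves their independence and leaves $\bSigma$ unchanged, so we may also suppose that $T$ is bounded.

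Suppose that $i\in A$ and $j\in B$ lie in the same connected component $M$ of $\cG$, and fix $t\in T_j$. The variables $W_i$ and $W_j$ are independent and their joint density is continuous on $T_i\times T_j$. Hence the distribution of $W_i$ coincides with its conditional distribution given $W_j=t$. The latter is a marginal of a doubly truncated normal distribution with graph $\cG-\{j\}$, in which the connected component of $i$ has at most $|M|-1$ vertices. This contradicts Theorem \ref{thm:marginal}, and so (iii) holds.
\end{proof}

\begin{corollary}
Let $\WW\sim N_p(\bmu,\bSigma,T)$ with $T$ bounded. If $W_i$ and $W_j$ are dependent, and $W_j$ and $W_l$ are dependent, then $W_i$ and $W_l$ are dependent. Moreover, disjoint sub-vectors of $\WW$ that are pairwise independent are mutually independent.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:faithful}, two coordinates are dependent exactly when they lie in the same connected component of $\cG$. This gives the first assertion. In the second, each connected component meets at most one of the sub-vectors, and \eqref{density} factorizes over the connected components.
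\end{proof}

\begin{remark}
Theorem \ref{thm:faithful} permits $T_j=\R$ for $j\notin D$. Thus, with $C=\emptyset$, the normal vectors $\XX_A$ and $\XX_B$ are independent within a single bounded stratum $\{\XX_D\in T_D\}$ if and only if $D$ has a partition $I\cup J$ for which $\XX_{A\cup I}$ and $\XX_{B\cup J}$ are independent. For a chain of three normal variables, the loss of conditional independence under grouping was observed by Sun, \textit{et al.} \cite{Sun}.
\end{remark}

\section{The singly truncated case}
\label{sec:single}

In this section $T=\{\ww:\ww\ge\cc\}$, and we write $N_p(\bmu,\bSigma,\cc)$ for $N_p(\bmu,\bSigma,T)$. The proof of Proposition \ref{prop:depth} used both endpoints of each interval, and its conclusion can fail when there is only one. For a set $S$ and $j,l\notin S$, let $\sigma_{jl\cdot S}=\Cov(X_j,X_l\,|\,\XX_S)$, and define the standardized residuals of the truncation point by
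$$
z_{j\cdot S}=\sigma_{jj\cdot S}^{-1/2}\big(c_j-\E[X_j\,|\,\XX_S=\cc_S]\big).
$$

\begin{theorem}
\label{thm:single}
Let $\WW\sim N_p(\bmu,\bSigma,\cc)$, and suppose that one of the following conditions holds:
\begin{enumerate}
\setlength\itemsep{-0.1em}
\item[\rm(a)] $|D|\le4$.
\item[\rm(b)] For each $j\in D$ there is an $l\in A\cup B$ such that $\sigma_{jl\cdot C}\ne0$.
\item[\rm(c)] $|z_{j\cdot S}|\ne|z_{l\cdot S}|$ for every non-empty set $S$ and all distinct $j,l\notin S$.
\end{enumerate}
Then $\WW_A$ and $\WW_B$ are conditionally independent given $\WW_C$ if and only if $C$ separates $A$ from $B$ in $\cG$. In particular, $N_p(\bmu,\bSigma,\cc)$ is faithful whenever $p\le6$.
\end{theorem}

Each $z_{j\cdot S}\pm z_{l\cdot S}$ is a linear function of $\cc-\bmu$ in which $c_j-\mu_j$ has a non-zero coefficient. Therefore, for every $\bmu$ and $\bSigma$, condition (c) excludes only finitely many hyperplanes through $\bmu$. Before proving the theorem, we show that the bounds $4$ and $6$ cannot be increased.

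\begin{theorem}
\label{thm:counter}
There is a positive definite $7\times7$ matrix $\bSigma$, with connected graph $\cG$, such that $W_1$ and $W_2$ are independent when $\WW\sim N_7(\bzero,\bSigma,\bzero)$.
\end{theorem}

The construction uses the invariance of even functions under skew-symmetric perturbation; see Azzalini and Capitanio \cite{Azzalini}.

\begin{proof}
Let $U_1,U_2,V_1,V_2,E_1,E_2,E_3$ be independent standard normal variables, and set
\begin{gather*}
X_1=U_1+E_1,\qquad X_3=U_1+V_1,\qquad X_4=U_1-V_1,\\
X_2=U_2+E_2,\qquad X_5=U_2+V_2,\qquad X_6=U_2-V_2,\\
X_7=V_1+V_2+E_3.
\end{gather*}
This linear transformation is invertible, so $\bSigma$ is positive definite. The covariances $\sigma_{13}$, $\sigma_{25}$, and $\sigma_{37},\ldots,\sigma_{67}$ are non-zero. Hence $\bSigma$ has no non-trivial block-diagonal decomposition, and $\cG$ is connected.

Changing the signs of $V_1$, $V_2$, and $E_3$ preserves the joint distribution. It fixes $X_1$ and $X_2$, exchanges $X_3$ with $X_4$ and $X_5$ with $X_6$, and changes the sign of $X_7$. Therefore, for Borel sets $B_1,B_2\subseteq[0,\infty)$,
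\begin{align*}
P(X_1\in B_1,\,X_2\in B_2,\,\XX\ge\bzero)
&=\tfrac12P(X_1\in B_1,\,X_2\in B_2,\,X_3,\ldots,X_6\ge0)\\
&=\tfrac12\prod_{i=1}^2P(X_i\in B_i,\,U_i\ge|V_i|),
\end{align*}
which proves that $W_1$ and $W_2$ are independent.
\end{proof}

The same calculation applies to $T=[0,1]^6\times[0,\infty)$, so a single half-line among the intervals $T_j$, $j\in D$, is enough to invalidate Theorem \ref{thm:faithful}.

We now prepare for the proof of Theorem \ref{thm:single}. For one-sided functions we refer to the upper limits simply as \textit{limits}. Let $\partial_{\ee}$ denote differentiation in the direction $\ee\in\R^k$. A non-empty finite sum $H=\sum_\alpha\gamma_\alpha\Psi_\alpha$ of one-sided rectangle functions of order $m$, with limits $\tau_{\alpha j}$, will be called \textit{coherent along $\ee$} if the numbers
$$
\gamma_\alpha\prod_{j=1}^m\partial_{\ee}\tau_{\alpha j}
$$
are either all positive or all negative. For any such sum, \eqref{derivative} gives
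\begin{equation}
\label{onesided}
\Delta_\ell H=\sum_{\varepsilon=\pm1}\ \sum_{(\alpha,j):\ \tau_{\alpha j}=\varepsilon\ell}\varepsilon\gamma_\alpha(\Psi_\alpha)_j^+.
\end{equation}

\begin{lemma}
\label{lem:coherent}
If $H$ is coherent along $\ee$ then $H\ne0$ and $\depth H=m$. If $m\ge1$, and the letter $\ell=\pm\tau_{\alpha j}$ comes from a pair $(\alpha,j)$ that minimizes $|\partial_{\ee}\tau_{\alpha j}|$, then the sum \eqref{onesided} is also coherent along $\ee$.
\end{lemma}

\begin{proof}
In each term of \eqref{onesided} we have $\varepsilon=\sgn(\partial_{\ee}\ell)\sgn(\partial_{\ee}\tau_{\alpha j})$. By the minimality of $|\partial_{\ee}\tau_{\alpha j}|$, and since $|r_{jl}|<1$, the derivative along $\ee$ of the new limit \eqref{newlimits} has the sign of $\partial_{\ee}\tau_{\alpha l}$. Thus the sign attached to each new term is the common sign of the old terms, multiplied by $\sgn(\partial_{\ee}\ell)$. This proves the second assertion. The first follows by induction, since a coherent sum of order zero is a non-zero constant.
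\end{proof}

\begin{lemma}
\label{lem:small}
Let $F$ be a one-sided rectangle function of order $m$ on $\R$ with exactly $\nu$ non-constant limits.
\begin{enumerate}
\setlength\itemsep{-0.1em}
\item[\rm(i)] If $\nu\ge1$ then $\depth F\ge1$.
\item[\rm(ii)] If $\nu=2$ then $\depth F\ge2$.
\item[\rm(iii)] If $F$ is connected and $m\in\{2,3\}$ then $\depth F\ge2$.
\item[\rm(iv)] If $F$ is connected, $m=4$, and $\nu=1$, then $\depth F\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $0<F\le\Phi(\tau_j)$ for a non-constant $\tau_j$, the function $F$ is not constant.

(ii) Let the non-constant limits be $\tau_1$ and $\tau_2$, with slopes satisfying $|a_1|\le|a_2|$, and let $\ell=\pm\tau_1$ be a letter. Suppose first that $\tau_2\ne-\tau_1$. Up to sign, $\Delta_\ell F$ equals $F_1^+$ if $\tau_2\ne\tau_1$, and $F_1^++F_2^+$ if $\tau_2=\tau_1$. In either case this function is positive and, by \eqref{newlimits}, it tends to zero as $a_2s\to-\infty$. Hence $\Delta_\ell F$ is not constant. If $\tau_2=-\tau_1$ then $F$ tends to zero at both ends of the line, so it is not monotone. As $F'=(\Phi\circ\ell)'\,\Delta_\ell F$, it follows again that $\Delta_\ell F$ is not constant.

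(iii) If $\nu=m$ we use Lemma \ref{lem:coherent}, and if $\nu=2$ we use (ii). If $\nu=1$ then $\Delta_\ell F=\pm F_j^+$, where $\tau_j=\pm\ell$ is the non-constant limit. By Lemma \ref{lem:connected}, $F_j^+$ is connected, and its order is positive, so (i) applies to it.

(iv) Again $\Delta_\ell F=\pm F_j^+$, which is connected and of order three, so (iii) applies to it.
\end{proof}

\begin{proposition}
\label{prop:split}
Let $\Psi(s,t)$ be a one-sided rectangle function of order $m$ on $\R^2$ that is the product of a function of $s$ and a function of $t$. Suppose that none of its limits is constant, or that $m\le4$. Then $\{1,\ldots,m\}$ is the union of disjoint, possibly empty, sets $I$ and $J$ such that $\tau_i$ does not depend on $t$ for $i\in I$, $\tau_j$ does not depend on $s$ for $j\in J$, and $r_{ij}=0$ for $i\in I$, $j\in J$.
\end{proposition}

\begin{proof}
Call an affine function \textit{mixed} if it depends on both $s$ and $t$. For $F,G\in\cA_1$, the product rule and the uniqueness of \eqref{Delta} show that $\Delta_\ell[F(s)G(t)]$ equals $(\Delta_\ell F)G$ if $\ell$ depends only on $s$, equals $F\Delta_\ell G$ if $\ell$ depends only on $t$, and vanishes if $\ell$ is mixed. Now $\Psi$ is a positive multiple of $F(s)G(t)$, with $F=\Psi(\cdot,0)$ and $G=\Psi(0,\cdot)$. Therefore
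\begin{equation}
\label{nomixed}
\Delta_{\ell_n}\cdots\Delta_{\ell_1}\Psi=0\quad\text{whenever one of the letters is mixed,}
\end{equation}
and
\begin{equation}
\label{additive}
\depth F+\depth G=\depth\Psi\le m.
\end{equation}

\textit{Step 1.} Let $H$ be a sum that is coherent along $(1,\eta)$ for every sufficiently small $\eta\ne0$. We claim that if one of its limits is mixed then $\Delta_\ell H\ne0$ for some mixed letter $\ell$.

Let $\eta_0\ne0$ have the least absolute value among the numbers $\eta$ for which some mixed limit has derivative zero along $(1,\eta)$. By coherence, no limit is constant. Hence no limit has derivative zero along $(1,\eta)$ for $\eta$ strictly between $0$ and $\eta_0$, and $H$ is coherent along all of these directions. When such an $\eta$ is close to $\eta_0$, the least absolute derivative belongs to a mixed limit. The claim now follows from Lemma \ref{lem:coherent}.

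\textit{Step 2.} Suppose that no limit of $\Psi$ is constant. Then $\Psi$, as a sum with one term, is coherent along $(1,\eta)$ for all small $\eta\ne0$. By Step 1 and \eqref{nomixed}, none of its limits is mixed. Let $I$ and $J$ index the limits that depend on $s$ and on $t$, respectively, and suppose that $r_{ij}\ne0$ for some $i\in I$ and $j\in J$.

Starting from $H_0=\Psi$, we construct sums $H_n$, each obtained from its predecessor by \eqref{onesided}, with the following properties. The sum $H_n$ is coherent along $(1,\eta)$ for all small $\eta\ne0$. The limits of each of its terms form a group of $|I|$ functions of $s$ and a group of $|J|-n$ functions of $t$. Finally, each of its terms has a non-zero correlation between the two groups.

Given $H_n$ with $n<|J|$, choose a limit with the least absolute slope among the second groups of all its terms. Let $\ell$ be the corresponding letter, and set $H_{n+1}=\Delta_\ell H_n$. For small $\eta\ne0$, this limit has the least absolute derivative along $(1,\eta)$ among all the limits of $H_n$, so Lemma \ref{lem:coherent} gives the required coherence. By Step 1 and \eqref{nomixed}, no limit of $H_{n+1}$ is mixed. In view of \eqref{newlimits}, the index $j$ removed in forming any term of $H_{n+1}$ must then have had zero correlation with every index of the first group. The non-zero correlation between the groups therefore does not involve $j$, and by \eqref{newcorr} it remains non-zero. Thus $H_{n+1}$ has the stated properties.

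For $n=|J|$ the second group is empty, and we have a contradiction. Hence $r_{ij}=0$ for all $i\in I$ and $j\in J$.

\textit{Step 3.} Suppose that $m\le4$. The function $\Psi$ factorizes over the blocks of the finest block-diagonal decomposition of $(r_{jl})$. We must show that no block contains both a limit depending on $s$ and a limit, possibly the same one, depending on $t$. Suppose that such blocks exist. Each of the other blocks contributes a positive factor that depends on at most one variable. After removing those factors, we may assume that every block is of the offending kind. Then $1\le m\le4$, and both $F$ and $G$ are connected of order $m$.

For $m\le3$, parts (i) and (iii) of Lemma \ref{lem:small} contradict \eqref{additive}. Let $m=4$. By Step 2 some limit is constant, so at most three are non-constant.

Suppose that $\tau_1=\pm\ell$ is mixed. Since $\Delta_\ell\Psi=0$ and each $\Psi_j^+$ is positive, \eqref{onesided} shows that another limit equals $-\tau_1$. For the same reason, a third mixed limit would have to equal $\pm\tau_1$. The total contribution of the mixed limits to \eqref{derivative} is therefore $(\Delta_\ell\Psi)\ds\Phi(\ell)=0$. At most one other non-constant limit remains, and it depends on only one variable. Hence $F$ or $G$ is constant, contrary to Lemma \ref{lem:small}(i).

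Thus no limit is mixed. The numbers of non-constant limits of $F$ and of $G$ are positive and have sum at most three, so one of them is $1$ and the other is $1$ or $2$. Parts (ii) and (iv) of Lemma \ref{lem:small} now give $\depth F+\depth G\ge5$, contradicting \eqref{additive}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Separation implies conditional independence as before. Conversely, assume conditional independence. The conditional distribution given $\WW_C=\ww_C$ is continuous in $\ww_C$ in total variation, so $\WW_A$ and $\WW_B$ are independent given $\WW_C=\cc_C$.

Suppose that (a) or (b) holds. Passing to this conditional distribution, we may assume that $C=\emptyset$. The density function of $(\WW_A,\WW_B)$ is proportional to $e^{q(\xx,\yy)}\Psi(\xx,\yy)$, where $e^q$ is the density function of $(\XX_A,\XX_B)$ and
$$
\Psi(\xx,\yy)=P(\XX_D\ge\cc_D\,|\,\XX_A=\xx,\ \XX_B=\yy).
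$$
This is a one-sided rectangle function of order $|D|$, in which the $-Z_j$ are the standardized residuals from the regression of $\XX_D$ on $(\XX_A,\XX_B)$. Under (b), none of its limits is constant. By independence and analyticity,
$$
e^{\beta(\xx,\yy)}\,\Psi(\xx,\yy)\,\Psi(\bzero,\bzero)=\Psi(\xx,\bzero)\,\Psi(\bzero,\yy)
$$
for all $\xx$ and $\yy$, where $\beta$ is the part of $q$ that is bilinear in $\xx$ and $\yy$. The right-hand side is a rectangle function, so Lemma \ref{lem:independence} gives $\beta=0$. Hence $\bSigma_{AB}=\bzero$, and $\Psi$ is the product of a function of $\xx$ and a function of $\yy$.

Choose $\xx_0$ so that every limit that depends on $\xx$ has a non-zero derivative in the direction $(\xx_0,\bzero)$, and choose $\yy_0$ similarly. Apply Proposition \ref{prop:split} to $\Psi(s\xx_0,t\yy_0)$. We obtain a partition $D=I\cup J$ such that the regression of $\XX_I$ involves only $\XX_A$, the regression of $\XX_J$ involves only $\XX_B$, and the two vectors of residuals are uncorrelated. Consequently, $\bSigma$ is block-diagonal with respect to $A\cup I$ and $B\cup J$, and no path joins $A$ to $B$.

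Suppose next that (c) holds. For disjoint sets $\{i\}$, $L$, and $S$, consider the one-sided rectangle function
$$
\Psi_{L,S}(s)=P(\XX_L\ge\cc_L\,|\,X_i=s,\ \XX_S=\cc_S),
$$
again represented by means of standardized residuals. We claim that if it is connected then its depth is $|L|$. This is clear for $L=\emptyset$. Otherwise, its limits satisfy $\tau_j(c_i)=-z_{j\cdot S\cup\{i\}}$, so (c) shows that $\tau_j\ne\pm\tau_l$ for $j\ne l$. Let $\tau_j=\pm\ell$ have the least non-zero absolute slope. Then \eqref{onesided} has a single term, and
$$
\Delta_\ell\Psi_{L,S}=\pm\Psi_{L\setminus\{j\},\,S\cup\{j\}}.
$$
The function on the right is connected by Lemma \ref{lem:connected}, so the claim follows by induction.

As in \eqref{marginal}, the conditional density of $W_i$ given $\WW_S=\cc_S$ is the product of a normal density, a constant, and the connected function $\Psi_{M\setminus\{i\},S}$, where $M$ is the connected component of $i$ in $\cG-S$. By Lemma \ref{lem:independence} and the claim, this density determines $|M|$. For $i\in A$ and $j\in B$, independence and the continuity of the joint density show that the choices $S=C$ and $S=C\cup\{j\}$ give the same conditional density of $W_i$. Hence $j$ does not belong to the connected component of $i$ in $\cG-C$, and $C$ separates $A$ from $B$.

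Finally, if $p\le6$ then (a) holds for every partition \eqref{partition}.
\end{proof}

\section{Testing for a path between two coordinates of a doubly truncated normal vector}
\label{sec:testing}

Suppose that $T$ is bounded and that we observe a random sample of the pair $(W_1,W_2)$ only. Consider the hypothesis $H_0$ that no path in $\cG$ joins the vertices $1$ and $2$. Without truncation, $H_0$ cannot be decided from the distribution of the pair when $p\ge3$, since $\sigma_{12}$ may vanish in a connected graph. With truncation, Theorem \ref{thm:faithful} shows that $H_0$ is equivalent to the independence of $W_1$ and $W_2$. Any test that is consistent against all forms of dependence between bounded variables, such as the distance covariance test \cite{Szekely}, is therefore consistent against every alternative to $H_0$. No knowledge of $p$, $\bmu$, $\bSigma$, or $T$ is needed.

The ordinary covariance does not suffice for this purpose. Take $p=3$, $\bmu=\bzero$, and $T=[-1,1]^3$, and let $\KK$ have unit diagonal, with $k_{12}=\theta$ and $k_{13}=k_{23}=\epsilon$. For $\epsilon=0$, symmetry shows that $\Cov(W_1,W_2)$ has the sign of $-\theta$. By continuity, for small $\epsilon>0$ it vanishes at some $\theta\in(-\frac12,\frac12)$, although $\cG$ is connected. Nevertheless, a fixed finite number of covariances does suffice.

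\begin{theorem}
\label{thm:moments}
For each $p\ge2$ there is an integer $d=d(p)$ with the following property. If $\WW\sim N_p(\bmu,\bSigma,T)$ and $T$ is bounded, then $H_0$ holds if and only if
\begin{equation}
\label{moments}
\Cov(W_1^a,W_2^b)=0,\qquad a,b=1,\ldots,d.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma$ be one of the $3^p$ faces of $T$, including $T$ itself, and let $S$ be the set of coordinates that vary on $\Gamma$. For a polynomial $h$, let $J_\Gamma(h)$ be the integral over $\Gamma$ of the product of $h$ and \eqref{density}; at a vertex, the integral is understood as the value of that product. Set $\boldsymbol{g}=\KK(\ww-\bmu)$. For $l\in S$, integration by parts gives
$$
J_\Gamma(g_lh)=J_\Gamma(\partial h/\partial w_l)-J_{\Gamma_l^+}(h)+J_{\Gamma_l^-}(h),
$$
where $\Gamma_l^+$ and $\Gamma_l^-$ are the faces of $\Gamma$ on which $w_l$ is largest and smallest, respectively. On $\Gamma$, the coordinates outside $S$ are fixed at endpoints of their intervals, and
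$$
\ww_S=\bmu_S+\KK_{SS}^{-1}\big(\boldsymbol{g}_S-\KK_{SS^c}(\ww_{S^c}-\bmu_{S^c})\big).
$$

Let $\boldsymbol{\xi}$ be the finite list consisting of the entries of $\bmu$ and $\KK$, the endpoints of the $T_j$, the reciprocals of the principal minors of $\KK$, and the numbers $J_\Gamma(1)$. By the last two displays and induction on the degree of a monomial $h$, each $J_\Gamma(h)$ is a polynomial in $\boldsymbol{\xi}$ whose coefficients do not depend on $\bmu$, $\bSigma$, or $T$. Hence
$$
J_T(1)^2\,\Cov(W_1^a,W_2^b)=P_{ab}(\boldsymbol{\xi}),
$$
where the polynomial $P_{ab}$ depends only on $p$, $a$, and $b$.

By Hilbert's basis theorem, there is a $d$ such that the $P_{ab}$ with $a,b\le d$ generate the same ideal as all the $P_{ab}$. Then \eqref{moments} implies that $\Cov(W_1^a,W_2^b)=0$ for all $a,b\ge1$. Since $W_1$ and $W_2$ are bounded, they are independent, and $H_0$ follows from Theorem \ref{thm:faithful}. The converse is immediate.
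\end{proof}

For $i=1,2$, let $\boldsymbol{V}_i=(W_i,W_i^2,\ldots,W_i^d)^\top$; its covariance matrix is nonsingular because $W_i$ has a density. Let $\bS_{ij}$ be the sample covariance matrix of $\boldsymbol{V}_i$ and $\boldsymbol{V}_j$ from $n$ independent observations, and consider the trace statistic
$$
\Lambda_n=n\tr\big(\bS_{11}^{-1}\bS_{12}\bS_{22}^{-1}\bS_{21}\big).
$$
Under $H_0$, the entries of $n^{1/2}\bS_{12}$ are asymptotically normal with mean zero and covariance matrix $\Cov(\boldsymbol{V}_2)\otimes\Cov(\boldsymbol{V}_1)$, so $\Lambda_n$ converges in distribution to $\chi^2_{d^2}$. Under every alternative, Theorem \ref{thm:moments} shows that $\Lambda_n/n$ converges almost surely to a positive limit. We emphasize that the proof gives no explicit value of $d(p)$.

\section{Conclusions}
\label{sec:conclusions}

For a nonsingular normal distribution truncated to a bounded rectangle, the conditional independence relations are exactly the separations in the graph of $\bSigma^{-1}$. For truncation to an orthant this is true without exception in dimensions up to six, and exceptions first appear in dimension seven.

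Two questions remain. The first is to describe the exceptional orthants exactly. Theorem \ref{thm:single} confines them to finitely many hyperplanes, while the example in Theorem \ref{thm:counter} relies on a coordinate that is truncated at its mean. We do not know whether $N_p(\bmu,\bSigma,\cc)$ is faithful whenever $c_j\ne\mu_j$ for all $j$. The second question is quantitative. An explicit bound for $d(p)$, together with lower bounds for the dependence between connected coordinates in terms of $\bmu$, $\bSigma$, and $T$, would indicate the sample sizes needed by the tests of Section \ref{sec:testing}.

\end{document}
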